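# Conservative Credible Sets in Simultaneous Bayesian Linear Quantile Regression, with an Extension to Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A product of asymmetric Laplace densities is a convenient working likelihood for fitting several quantiles together, but its credible sets are regarded as unreliable until corrected. We give conditions under which a fixed exponent can replace the correction. Take $K$ equally spaced levels, learn a scale at each, and raise the product to the power $1/(K+1)$. Suppose that all conditional quantiles are linear, and model the scales linearly in the covariates whose coefficients vary with the level. Then, under any true linear constraints across quantiles, every symmetric convex credible set of prespecified shape has asymptotic coverage at least nominal. This holds for every $K$ when the conditional density $f$ has $1/f^2$ convex. It holds as $K\to\infty$ when the derivative of the quantile function is convex up to a Lipschitz term. For unimodal densities in the latter class, the power $1/(2K+2)$ works for every $K$. Both powers are sharp.

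With the first power and finite variances, intervals for coefficients averaged over the levels are asymptotically at most $1+1/K$ times as long as those of generalized least squares with known variances. Intervals for a single unconstrained quantile can be much longer than necessary. For a randomized covariate with a constant effect, coverage as $K\to\infty$ survives misspecification in the other covariates, given Lipschitz densities and a nondegeneracy condition. All results assume bounded covariates and densities, a moment condition, regular priors, and $K$ at most a small power of the sample size.

**Key words:** Asymmetric Laplace distribution; Bayesian quantile regression; Frequentist coverage; Learning rate; Pseudo-likelihood; Weighted Poincaré inequality

## 1 Introduction

A regression quantile (Koenker and Bassett 1978) minimizes a sum of check losses $\rho_\tau(u)=u(\tau-I_{(u\le 0)})$. Exponentiating this loss gives the asymmetric Laplace density (ALD), which Yu and Moyeed (2001) adopted as a working likelihood. Sriram, Ramamoorthi and Ghosh (2012, 2016) multiplied such densities over a grid of levels, with a separate unknown scale at each level. Their pseudo-likelihood lets different quantiles share parameters, and they proved that its posterior is consistent. Products of this kind remain in use (e.g. Huber et al. 2026).

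Consistency does not tell us whether a 95% credible set covers the truth 95% of the time. The evidence here has been negative even for one quantile (Yang et al. 2016; Ji et al. 2024). For normal data, the ALD posterior with a learned scale has at most $2/\pi$ times the correct asymptotic variance, whatever the level. A product over $K$ levels also counts each observation $K$ times. Since the correct variances involve the unknown density at every quantile, one would not expect a fixed adjustment to be both safe and reasonably tight.

In this paper, we show that for large classes of distributions the exponent $1/(K+1)$ is such an adjustment. Under the boundedness, moment and prior conditions of section 3, and with $K$ at most a small power of $n$, we establish the following.

(a) *Coverage.* Let the linear quantile model hold at all levels, with scales modeled as in section 2.1. Then symmetric convex credible sets of prespecified shape are asymptotically conservative under any true linear constraints across quantiles. For fixed $K$ we need $1/f^2$ to be convex, which includes log-concave and Student densities. As $K\to\infty$, a weaker condition that allows multimodality suffices. Intervals for averaged coefficients are asymptotically at most $1+1/K$ times as long as those of generalized least squares (GLS) with known finite variances.

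(b) *Misspecification.* Let a randomized covariate have a constant effect, with Lipschitz densities, finite variance and nondegenerate quantile fits. As $K\to\infty$, credible sets for this effect remain conservative although the rest of the model may be wrong. Its intervals are asymptotically no longer than those from the analysis of covariance.

(c) *Sharpness.* The exponent cannot be increased. Further, in the one-sample problem with finite variance, the learned ALD scales give asymptotically the only weighting of a dense grid that satisfies the covariance and length bounds behind (a).

The explanation is that the scales learned at neighbouring levels jointly carry the missing information. The scale at level $\tau$ estimates the minimal expected check loss $\sigma(\tau)$, and $-\sigma''(\tau)$ is the reciprocal of the density at the $\tau$th quantile. This identity makes the curvature of the log pseudo-likelihood dominate the variance of its score.

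Earlier work obtains valid inference in three main ways. The first corrects the posterior afterwards, using a sandwich formula (Chernozhukov and Hong 2003; Sriram 2015; Yang et al. 2016), the infinitesimal jackknife (Ji et al. 2024) or a simulated reference distribution (Han et al. 2026). The second chooses weights or an exponent from the data, through density estimates (Chernozhukov and Hong 2003), estimated information matrices (Ribatet et al. 2012) or the bootstrap (Syring and Martin 2019). The third replaces the ALD by an empirical or score likelihood (Yang and He 2012; Wu and Narisetty 2021). Several of these methods give asymptotically exact coverage, whereas our guarantee is one-sided. In return, it applies to the posterior as sampled, with nothing tuned or corrected. We know of no earlier guarantee of this kind for an ALD posterior.

Our length bounds are in the tradition of Chernoff and Savage (1958) and Zou and Yuan (2008). Methods that estimate the error score can be more efficient (Feng et al. 2024), and we use the bounds only to limit the cost of being conservative. Our key inequality is a discrete form of the weighted Poincaré inequality with the Stein kernel as weight. That inequality goes back to Chernoff (1981) and Cacoullos (1982), and our argument for it is the kernel argument found in Saumard (2019). Our contribution is its connection with the learned ALD scales, including on finite grids and under misspecification.

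Section 2 describes the method and section 3 states the results. Section 4 gives examples and section 5 concludes. Proofs are in the appendices.

## 2 Methodology and Extension

### 2.1 Proposed Methodology

We observe $(Y_i,X_i)$, $i=1,\dots,n$, where $X_i\in\mathbb R^p$ has first coordinate 1. Put
$$\delta=\frac1{K+1},\qquad \tau_j=j\delta,\quad j=1,\dots,K.$$
The $\tau_j$th conditional quantile is modeled as $X_i^T\beta_j$. The vector $\beta=(\beta_1,\dots,\beta_K)$ lies in a given nonzero linear subspace $S$ of $\mathbb R^{pK}$. For example, $S$ may hold some coefficients fixed across levels, make them spline functions of $\tau$, or impose no constraint.

The scale at level $\tau_j$ is modeled as $W_i^T\lambda_j$, where $W_i$ is a subvector of $X_i$ containing the intercept. For an exponent $\eta>0$, the pseudo-likelihood is
$$\mathcal L(\beta,\lambda)=\prod_{i=1}^n\prod_{j=1}^K\left[\frac1{W_i^T\lambda_j}\exp\left\{-\frac{\rho_{\tau_j}(Y_i-X_i^T\beta_j)}{W_i^T\lambda_j}\right\}\right]^{\eta}.\tag{1}$$
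The choice $W_i=1$, $\eta=1$ is that of Sriram et al. (2012). We propose $\eta=\delta$, with $W_i$ including the covariates whose coefficients vary with the level.

Give $\beta$ and $\lambda$ independent priors, with density $\pi$ and distribution $\Pi_\lambda$ respectively. The posterior density of $\beta$ is proportional to $m(\beta)\pi(\beta)$, where
$$m(\beta)=\int\mathcal L(\beta,\lambda)\,d\Pi_\lambda(\lambda).$$
Let $\hat\beta$ be the posterior mean. Fix $\alpha\in(0,1)$, and write $z=\Phi^{-1}(1-\alpha/2)$. For a nonrandom, nonzero seminorm $\|\cdot\|$ on $S$, possibly depending on $n$, define
$$C_n=\{\beta\in S:\|\beta-\hat\beta\|\le\hat t\},\tag{2}$$
where $\hat t$ is the smallest radius giving posterior probability at least $1-\alpha$. These sets include ellipsoids and bands that are simultaneous over levels and covariate values. The *credible interval* for a linear function $u^T\beta$ is the case $\|\beta\|=|u^T\beta|$, and $\hat t$ is then its half-length.

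### 2.2 Extension to Randomized Experiments

Suppose that $X=(D,Z)$, where $D$ contains the intercept and baseline covariates, and $Z$ is a randomly assigned treatment vector with a constant effect:
$$Y=Z^T\gamma_0+R,\qquad Z\text{ independent of }(D,R).\tag{3}$$
The quantiles of $R$ given $D$ need not be linear, and its spread may depend on $D$. We nevertheless use (1) with $W=1$ and $\beta_j=(\theta_j,\gamma)$. The $\theta_j$ are unconstrained and $\gamma$ is common to all levels. Apart from the exponent, this is the pseudo-likelihood of Sriram et al. (2012).

### 2.3 Computational Aspects

As a function of $\beta$, each factor in (1) is proportional to an ALD with scale $W_i^T\lambda_j/\eta$. The normal mixture update for $\beta$ used by Sriram et al. (2012) therefore applies with this rescaling. The scales can be updated with the mixing variables integrated out, after which those variables are redrawn. When $W=1$, a truncated inverse gamma prior is conjugate for this step. Otherwise one can use a Metropolis step for each $\lambda_j$.

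## 3 Theoretical Properties

The constants $M\ge4$, $L\ge0$, $\varepsilon\in(0,1]$ and $p$ are fixed, and $N=MK^M$. The true distribution, $K$, $S$ and the priors may all change with $n$, so the conclusions are uniform over the stated classes. Throughout, $c>0$ is a sufficiently small constant depending only on $(M,L,\varepsilon,p)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

### 3.1 Coverage under the Linear Quantile Model

Assumption 1 concerns the data and assumption 2 the priors. Assumption 3 describes the model and defines the target $\beta_0$, with components $\beta_{0j}=\beta_0(\tau_j)$. The target $\lambda_0$ is defined by
$$W^T\lambda_{0j}=E\{\rho_{\tau_j}(Y-X^T\beta_{0j})\mid W\}.$$
Appendix B verifies that this conditional expectation is linear in $W$.

**Assumption 1:** The observations are i.i.d., $|X|\le M$ and $E(XX^T)\succeq I/M$. The response has a conditional density $f(y|X)\le M$, and $E(|Y|^{1+\varepsilon}\mid X)\le M$.

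**Assumption 2:** The possibly improper density $\pi$ on $S$ satisfies $\pi(\beta_0)>0$ and $\pi\le e^N\pi(\beta_0)$. Also
$$|\log\pi(\beta)-\log\pi(\beta_0)|\le N|\beta-\beta_0|\quad\text{when }|\beta-\beta_0|\le1/N.$$
The probability $\Pi_\lambda$ is supported on
$$\Lambda=\{\lambda:1/N\le W^T\lambda_j\le N\text{ a.s. for all }j\},$$
and $\Pi_\lambda(|\lambda-\lambda_0|\le t)\ge(t/2)^N$ for $0<t\le1$.

**Assumption 3:** Almost surely, the conditional quantile function is $Q(\tau|X)=X^T\beta_0(\tau)$ for all $\tau\in(0,1)$. Its derivative $q(\tau|X)=1/f(Q(\tau|X)|X)$ exists and is the sum of a convex function and an $L$-Lipschitz function of $\tau$. Further, $\beta_0\in S$, and $W$ contains every covariate whose coefficient is not constant in $\tau$.

For large enough $M$, assumption 2 allows a flat prior on $\beta$ or independent normal priors with fixed parameters. It also allows either of these restricted to quantiles that do not cross on the support of $X$.

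To interpret assumption 3, note that $dq/d\tau=\frac12(f^{-2})'$ at $y=Q(\tau)$. Thus $L=0$ means that $1/f^2$ is convex on the support. This includes all log-concave, Student and Pareto densities. Some finite $L$ works for any density that is positive and locally Lipschitz inside an interval of support and has $1/f^2$ convex near both ends. Finite normal mixtures are examples.

Write $\bar\beta=K^{-1}\sum_j\beta_j$. When the conditional variances are finite, put $J=E\{XX^T/\mathrm{Var}(Y|X)\}$. Then $J^{-1}/n$ is the asymptotic covariance of GLS with known variances.

**Theorem 1.** *Let assumptions 1, 2 and 3 hold, let $K\le n^c$, and suppose that one of the following applies:*

*(i) $\eta=1/(K+1)$ and $L=0$;*

*(ii) $\eta=1/(K+1)$ and $K\to\infty$;*

*(iii) $\eta=1/(2K+2)$ and $f(\cdot|X)$ is almost surely unimodal.*

*Then the following hold.*

*(a) Every sequence of credible sets (2) satisfies*
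$$\liminf_{n\to\infty}P(\beta_0\in C_n)\ge1-\alpha.$$

*(b) In cases (i) and (ii), if $\mathrm{Var}(Y|X)<\infty$ a.s., the credible interval for $u^T\bar\beta$ has half-length at most*
$$\{1+o_P(1)\}\left(1+\frac1K\right)z\sqrt{u^TJ^{-1}u/n},\qquad u\in\mathbb R^p.$$

*(c) In cases (i) and (iii), for every sequence of nonrandom probability measures $\Pi_n$ on $S$,*
$$\limsup_{n\to\infty}P\left\{\int m\,d\Pi_n\ge m(\beta_0)/\alpha\right\}\le\alpha.$$

**Remark 1.** If a coefficient is constant across levels, its coordinate of $\bar\beta$ is also its coefficient in the mean regression. Part (b) then compares two intervals for the same parameter. With $K=19$ in case (i), the credible interval is asymptotically at most about 5% longer, and it can be considerably shorter.

**Remark 2.** Part (c) places no regularity condition on $\Pi_n$. It covers strong shrinkage priors and priors with point masses, for which the posterior need not be close to normal. Under any such prior, the set $\{\beta:m(\beta)>\alpha\int m\,d\Pi_n\}$ has asymptotic coverage at least $1-\alpha$, as it would with a correct likelihood.

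### 3.2 Coverage under Misspecification

We now replace assumption 3 by the following.

**Assumption 4:** Model (3) holds, and $W$ and $S$ are as in section 2.2. Assumption 1 holds with $\varepsilon=1$, and $f(\cdot|X)$ is $M$-Lipschitz. For each $\tau$, put $\beta_0(\tau)=(\theta_0(\tau),\gamma_0)$, where $\theta_0(\tau)$ minimizes $E\rho_\tau(R-D^T\theta)$. Then
$$E\{f(X^T\beta_0(\tau)|X)XX^T\}\succeq\{\tau(1-\tau)\}^MI/M.$$

The last condition says that the fitted quantile planes degenerate at most polynomially at extreme levels. No convexity or unimodality is required.

Let $e^*$ be the population least squares residual of $Y$ on $X$, and put $v=\mathrm{Var}(e^*)$ and $\Sigma_Z=\mathrm{Cov}(Z)$. The analysis of covariance estimates $\gamma_0$ with asymptotic covariance $v\Sigma_Z^{-1}/n$.

**Theorem 2.** *Let assumptions 1, 2 and 4 hold, with $\eta=1/(K+1)$, $K\to\infty$ and $K\le n^c$.*

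*(a) If the seminorm in (2) depends only on $\gamma$, the credible set covers $\gamma_0$ with probability at least $1-\alpha-o(1)$.*

*(b) The credible interval for $u^T\gamma$ has half-length at most*
$$\{1+o_P(1)\}\,z\sqrt{v\,u^T\Sigma_Z^{-1}u/n}.$$
*If the true distribution is fixed and $e^*$ is not normal, the leading 1 can be replaced by a constant smaller than 1.*

### 3.3 Sharpness

It suffices to consider the problem without covariates, where $X=W=1$ and $S=\mathbb R^K$. Write $q_j=q(\tau_j)$, $\sigma_j=E\rho_{\tau_j}(Y-\beta_{0j})$ and
$$G(\tau,u)=\min(\tau,u)-\tau u,\qquad G_{jk}=G(\tau_j,\tau_k).$$
For weights $w_j>0$, consider the pseudo-likelihood $\exp\{-\sum_{i,j}w_j\rho_{\tau_j}(Y_i-\beta_j)\}$. Its large-sample posterior covariance and the sampling covariance of its centre are $P_w/n$ and $\Sigma/n$, where
$$P_w=\mathrm{diag}(q_j/w_j),\qquad\Sigma=(q_jq_kG_{jk})\tag{4}$$
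(Chernozhukov and Hong 2003). Learning the scales in (1) corresponds to $w_j=\eta/\sigma_j$.

**Theorem 3.** *Consider fixed distributions without covariates that have finite variance $v$ and satisfy assumptions 1 and 3 for some $M$ and $L$. In (a) and (b), let the priors satisfy assumption 2 and let $K\le n^c$.*

*(a) Let $1/(K+1)\le\eta\le1$. If $Y$ is uniform, or if $K\to\infty$, the credible interval for $\bar\beta$ has coverage*
$$2\Phi\left(z/\sqrt{\eta(K+1)}\right)-1+o(1).$$

*(b) Fix $K$ and $\eta\in(0,1]$. There are distributions for which the limiting coverage of the credible interval for $\beta_1$ is arbitrarily close to zero. If $\eta>1/(2K+2)$, there is one with a unimodal density for which it is below $1-\alpha$.*

*(c) Let the weights $w_j$ depend on $K$ and on the distribution in any way. Suppose that, as $K\to\infty$,*
$$\Sigma\preceq\{1+o(1)\}P_w\qquad\text{and}\qquad K^{-2}\mathbf 1^TP_w\mathbf 1\le v+o(1).$$
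*Then $\delta\sum_jq_j|\delta/w_j-\sigma_j|\to0$.*

The two conditions in (c) ask that the posterior be conservative and that its interval for $\bar\beta$ be no longer than the interval based on the sample mean. They force $w_j\approx\delta/\sigma_j$, which is what (1) learns when $\eta=\delta$. Part (a) also shows that the choice $\eta=1$ has coverage tending to zero on dense grids.

**Remark 3.** When $S$ is unconstrained, the interval for a single central quantile is too long by a factor of order $\sqrt K$. Reweighting cannot avoid this at all levels. Indeed, $P_w$ is diagonal and $\mathbf 1^T\Sigma\mathbf 1\sim K^2v$, so the first condition in (c) forces the average diagonal entry of $P_w$ to be at least $\{1-o(1)\}Kv$. The method is best suited to quantities that draw on many levels, by averaging or through constraints.

## 4 Examples

The numbers below are limits computed from lemma 3(b), with $\eta=1/(K+1)$ and $\alpha=0.05$.

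### 4.1 A Common Slope

Let the errors $e$ be independent of the covariates and let the slopes be common to all levels. The limiting coverage for a slope is $2\Phi(z\sqrt{H_K/V_K})-1$, where
$$H_K=\delta\sum_j\frac1{q_j\sigma_j},\qquad V_K=\delta^2\sum_{j,k}\frac{G_{jk}}{\sigma_j\sigma_k},$$
and $q_j,\sigma_j$ refer to the error distribution. The length relative to the least squares interval is $\{H_K\mathrm{Var}(e)\}^{-1/2}$.

| Errors | Coverage, $K=1$ | $\lim(H_K,V_K)$ | Coverage, $K\to\infty$ | Relative length, $K\to\infty$ |
|---|---|---|---|---|
| Standard normal | 0.973 | $(1,\ 1)$ | 0.950 | 1 |
| Standard Laplace | 0.994 | $(0.596,\ 0.532)$ | 0.962 | 0.92 |
| Student $t_3$ | 0.987 | $(1/2,\ \pi^2/9-2/3)$ | 0.965 | 0.82 |
| Uniform on $(0,1)$ | 0.950 | $(\infty,\ 4\pi^2/3)$ | 1 | 0 |

### 4.2 One Quantile under a Constraint

Let $Y$ be standard normal and impose $\beta_j=a+b\Phi^{-1}(\tau_j)$. As $K\to\infty$, the posterior and sampling covariances of $(a,b)$, multiplied by $n$, tend to $\mathrm{diag}(1,1)$ and $\mathrm{diag}(1,1/2)$. The interval for the 90th percentile has limiting coverage 0.982 and is 1.20 times as long as the interval from the true normal likelihood. Here the constraint removes the factor $\sqrt K$ of remark 3.

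## 5 Conclusion

On an equally spaced grid with learned scales, a known exponent makes the product ALD posterior asymptotically conservative under the conditions of theorem 1 or 2. The exponent is sharp, and intervals for averaged coefficients remain comparable to least squares intervals or shorter. Our results do not cover latent responses, dependent observations, or grids that grow faster than a small power of the sample size.

## Appendix A Proofs of the Theorems

Proposition 1 reduces the problem to a comparison of two quadratic forms. Lemmas 1 and 2 and proposition 2 make the comparison, and lemma 3 turns it into coverage.

Write
$$e_j=Y-X^T\beta_{0j},\qquad\psi_j=\tau_j-I_{(e_j\le0)},\qquad f_j=f(X^T\beta_{0j}|X),\qquad\sigma_j=W^T\lambda_{0j}.$$
Define symmetric operators $H$ and $V$ on $S$ by
$$h^THh=\eta\sum_jE\frac{f_j(X^Th_j)^2}{\sigma_j},\qquad h^TVh=E\Big(\eta\sum_j\frac{\psi_jX^Th_j}{\sigma_j}\Big)^2.\tag{5}$$
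The notation $x\lesssim y$ means $x\le CK^Cy$, where $C$ depends only on the fixed constants. By reducing $c$, we can make finitely many such factors $CK^C$ eventually smaller than any given positive power of $n$.

**Proposition 1.** *Let assumptions 1 and 2 hold, together with 3 or 4. Let $1/N\le\eta\le1$, $K\le n^c$ and $\varepsilon_1=\varepsilon/40$. The eigenvalues of $H$ and $H^{-1}$ are $\lesssim1$. On a possibly enlarged probability space there is $\zeta\sim N(0,V)$ such that, with probability tending to one, the posterior is proper with a finite mean and:*

*(i) for all $h\in S$,*
$$\frac{m(\beta_0+h/\sqrt n)}{m(\beta_0)}\le\exp\left(\zeta^Th-\tfrac12h^THh+n^{-\varepsilon_1}\right)+\frac1n;$$

*(ii) $|\sqrt n(\hat\beta-\beta_0)-H^{-1}\zeta|\le n^{-\varepsilon_1}$;*

*(iii) the posterior of $\sqrt n(\beta-\hat\beta)$ is within $n^{-\varepsilon_1}$ of $N(0,H^{-1})$ in total variation.*

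The proof is in Appendix B.

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_K$ be positive numbers, let $\sigma_0=\sigma_{K+1}=0$, and put*
$$\bar q_j=(2\sigma_j-\sigma_{j-1}-\sigma_{j+1})/\delta^2.$$

*(a) We have $\sigma_j=\delta\sum_kG_{jk}\bar q_k$.*

*(b) If all $\bar q_j>0$, then for every $a\in\mathbb R^K$,*
$$\delta^2\sum_{j,k}G_{jk}\frac{a_ja_k}{\sigma_j\sigma_k}\le\delta\sum_j\frac{a_j^2}{\bar q_j\sigma_j}.$$

*Proof.* With $\tau_0=0$ and $\tau_{K+1}=1$, direct calculation gives
$$2G(\tau_j,u)-G(\tau_{j-1},u)-G(\tau_{j+1},u)=(\delta-|u-\tau_j|)_+.\tag{6}$$
The two sides of (a) therefore have the same second differences. Both vanish at $j=0$ and $j=K+1$, so they agree.

For (b), write $a_j=y_j\bar q_j\sigma_j$. Since $G_{jk}\ge0$, the left side is
$$\delta^2\sum_{j,k}G_{jk}\bar q_j\bar q_ky_jy_k\le\delta^2\sum_{j,k}G_{jk}\bar q_j\bar q_k\frac{y_j^2+y_k^2}2=\delta\sum_j\bar q_j\sigma_jy_j^2,$$
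where the last step uses (a). □

**Lemma 2.** *Let $Y=Q_F(U)$ have distribution function $F$ and a finite mean, with $U$ uniform on $(0,1)$. Put $\sigma_F(\tau)=\inf_tE\rho_\tau(Y-t)$.*

*(a) We have*
$$\sigma_F(\tau)=E\{(\tau-I_{(U\le\tau)})Y\}=\int G(\tau,F(y))\,dy.$$
*If $F$ has a density bounded by $M$, then $\sigma_F(\tau)\ge\tau(1-\tau)/(2M)$.*

*(b) For $\sigma_j=\sigma_F(\tau_j)$, we have $\bar q_j=\delta^{-2}\int(\delta-|F(y)-\tau_j|)_+\,dy$.*

*(c) For the same sequence, $\delta\sum_j\bar q_j\sigma_j\le\mathrm{Var}(Y)$.*

*Proof.* The infimum is attained at $t=Q_F(\tau)$, which gives the first expression in (a). For the second, evaluate
$$E\rho_\tau(Y-t)=(1-\tau)\int_{-\infty}^tF+\tau\int_t^\infty(1-F)$$
at that point. The lower bound follows from $dy\ge dF(y)/M$. Part (b) follows from (a) and (6).

For (c), put $T=\delta\sum_j\bar q_j(\tau_j-I_{(U\le\tau_j)})$. By lemma 1(a) and part (a), both $\mathrm{Var}(T)$ and $\mathrm{Cov}(T,Y)$ equal $\delta\sum_j\bar q_j\sigma_j$. Now apply the Cauchy–Schwarz inequality. □

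**Proposition 2.** *Let assumptions 1 and 3 hold and put $\kappa=1+LM\delta/3$. If the conditional densities are unimodal, one may instead put $\kappa=2$. Then*
$$V\preceq(\kappa\eta/\delta)H.\tag{7}$$
*If the conditional variances are finite, then for $h\in S$ and $\bar h=K^{-1}\sum_jh_j$,*
$$\bar h^TJ\bar h\le(\kappa\delta/\eta)(1+1/K)^2\,h^THh.\tag{8}$$

*Proof.* Condition on $X$, and let $F$ be the conditional distribution function. Step 0 of Appendix B shows that $\sigma_j=\sigma_F(\tau_j)$. By lemma 2(b),
$$\bar q_j=\delta^{-2}\int_0^1(\delta-|u-\tau_j|)_+\,q(u|X)\,du.$$
This is an average of $q$ under a triangular distribution with mean $\tau_j$ and mean absolute deviation $\delta/3$. In particular, $\bar q_j\ge1/M$.

Jensen's inequality for the convex part of $q$ gives $q(\tau_j|X)\le\bar q_j+L\delta/3$. For a unimodal density, $q\ge q(\tau_j|X)$ throughout one side of $\tau_j$, so $q(\tau_j|X)\le2\bar q_j$. In either case,
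$$1/\bar q_j\le\kappa f_j.\tag{9}$$

Put $a_j=X^Th_j$. Since $E(\psi_j\psi_k|X)=G_{jk}$, lemma 1(b) and (9) give
$$E\Big\{\Big(\delta\sum_j\frac{\psi_ja_j}{\sigma_j}\Big)^2\Bigm|X\Big\}\le\kappa\delta\sum_j\frac{f_ja_j^2}{\sigma_j}.$$
Taking expectations proves (7). Next, by the Cauchy–Schwarz inequality, lemma 2(c) and (9),
$$(K\delta)^2(X^T\bar h)^2\le\Big(\delta\sum_j\bar q_j\sigma_j\Big)\Big(\delta\sum_j\frac{a_j^2}{\bar q_j\sigma_j}\Big)\le\mathrm{Var}(Y|X)\,\kappa\delta\sum_j\frac{f_ja_j^2}{\sigma_j}.$$
Divide by the variance and take expectations to obtain (8). □

**Lemma 3.** *Assume the conditions of proposition 1.*

*(a) Suppose that $\|h\|$ depends on $h$ only through $Ah$, where $A$ is linear of rank $d$. Suppose also that*
$$AH^{-1}VH^{-1}A^T\preceq\kappa_nAH^{-1}A^T,$$
*with $\kappa_n\ge1$ and $(\kappa_n-1)\sqrt d\to0$. Then $\liminf P(\beta_0\in C_n)\ge1-\alpha$.*

*(b) For nonzero $u\in S$, put $s_1^2=u^TH^{-1}u$ and $s_2^2=u^TH^{-1}VH^{-1}u$. The credible interval for $u^T\beta$ has half-length $\{z+o_P(1)\}s_1/\sqrt n$ and coverage $2\Phi(zs_1/s_2)-1+o(1)$.*

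*Proof.* Let $\xi\sim N(0,H^{-1})$ and fix $\alpha'\in(\alpha,1)$. Choose $t$ with $P(\|\xi\|\le t)=1-\alpha'$. By proposition 1(iii), $\sqrt n\,\hat t\ge t$ with probability tending to one.

Let $\mu=\sup_{|h|=1}\|h\|$. There is a vector $u$ with $|u|=\mu$ and $|u^Th|\le\|h\|$ for all $h$. Hence $1-\alpha'\le P(|u^T\xi|\le t)\lesssim t/\mu$, and so $\mu n^{-\varepsilon_1}\le tn^{-\varepsilon_1/2}$ for large $n$. Proposition 1(ii) now gives
$$P(\beta_0\in C_n)\ge P\{\|H^{-1}\zeta\|\le t(1-n^{-\varepsilon_1/2})\}-o(1).$$

Anderson's (1955) inequality states that increasing the covariance of a centred normal vector cannot increase the probability of a symmetric convex set. The probability on the right is thus at least $P(\sqrt{\kappa_n'}\|\xi\|\le t)$, where $\kappa_n'=\kappa_n/(1-n^{-\varepsilon_1/2})^2$. By Pinsker's inequality, the total variation distance between $N(0,\kappa_n'I_d)$ and $N(0,I_d)$ is at most $(\kappa_n'-1)\sqrt d$, which tends to zero. The coverage is therefore at least $1-\alpha'-o(1)$. Letting $\alpha'\downarrow\alpha$ proves (a).

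Part (b) follows directly from proposition 1(ii) and (iii), because $|u|n^{-\varepsilon_1}=o(s_1)$. □

*Proof of theorem 1.* By (7), $V\preceq H$ in cases (i) and (iii). In case (ii), $V\preceq\kappa H$ with $(\kappa-1)\sqrt{pK}\to0$. Lemma 3(a), with $A$ the identity, proves (a).

The variance of $u^T\bar h$ under $h\sim N(0,H^{-1})$ is $\sup_{h\ne0}(u^T\bar h)^2/h^THh$. We have $(u^T\bar h)^2\le(u^TJ^{-1}u)(\bar h^TJ\bar h)$, so (8) bounds this variance by $\kappa(1+1/K)^2u^TJ^{-1}u$. In cases (i) and (ii), $\kappa\to1$, and lemma 3(b) proves (b).

Finally, when $V\preceq H$,
$$E\int\exp(\zeta^Th-\tfrac12h^THh)\,d\tilde\Pi(h)=\int\exp\{\tfrac12h^T(V-H)h\}\,d\tilde\Pi(h)\le1$$
for every nonrandom probability $\tilde\Pi$ on $S$. Proposition 1(i) and Markov's inequality prove (c). □

*Proof of theorem 2.* Centre $Z$, absorbing its mean into the intercepts. This leaves $\gamma$ unchanged. The variables $f_j$ and $\psi_j$ depend only on $(D,R)$, so $H$ is block diagonal between $(\theta_1,\dots,\theta_K)$ and $\gamma$.

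Let $F_j$ and $g_j$ be the marginal distribution function and density of $e_j$. Then $F_j(0)=\tau_j$, and $g_j$ is bounded by $M$ and $M$-Lipschitz. The $\gamma$ blocks of $H^{-1}$ and $H^{-1}VH^{-1}$ are $H_K^{-1}\Sigma_Z^{-1}$ and $V_KH_K^{-2}\Sigma_Z^{-1}$, where
$$H_K=\delta\sum_j\frac{g_j(0)}{\sigma_j},\qquad V_K=E\Big(\delta\sum_j\frac{\psi_j}{\sigma_j}\Big)^2.$$
The fitted planes may cross, but we always have $P(e_j\le0,e_k\le0)\le\min(\tau_j,\tau_k)$. Therefore
$$V_K\le V_K^+:=\delta^2\sum_{j,k}\frac{G_{jk}}{\sigma_j\sigma_k}.\tag{10}$$

We next bound the second differences of the scales. Shifting the intercept of the $j$th plane gives a candidate plane at every other level. Thus $\sigma_k\le\sigma_{F_j}(\tau_k)$ for all $k$, with equality at $k=j$. Lemma 2(b) gives
$$\bar q_j\ge\delta^{-2}\int(\delta-|F_j(y)-\tau_j|)_+\,dy.$$
If $g_j(y)=g_j(0)+a$ with $a>0$, the Lipschitz condition puts mass at least $a^2/(2M)$ between $0$ and $y$. Hence $g_j(y)\le g_j(0)+\sqrt{2M\delta}$ wherever the integrand is positive. The same integral taken against $dF_j$ equals $\delta^2$. It follows that $\bar q_j>0$ and
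$$1/\bar q_j\le g_j(0)+\sqrt{2M\delta}.$$
Lemma 1(b) with $a_j=1$, together with the lower bound in lemma 2(a), now yields
$$V_K^+\le H_K+\sqrt{2M\delta}\;\delta\sum_j\frac1{\sigma_j}=H_K+O(K^{-1/2}\log K).\tag{11}$$

For a lower bound, let $\sigma^*$ and $Q^*$ be the functions $\sigma_F$ and $Q_F$ for the law of $e^*$. By independence, $e^*=R-D^T\theta^*$ for some $\theta^*$, so $\sigma_j\le\sigma^*(\tau_j)$. Put
$$T_K=\delta\sum_j\frac{\tau_j-I_{(U\le\tau_j)}}{\sigma^*(\tau_j)}.$$
By lemma 2(a), $\mathrm{Cov}(T_K,Q^*(U))=K\delta$. Consequently
$$V_K^+\ge\mathrm{Var}(T_K)\ge(K\delta)^2/v.\tag{12}$$
Since $v\le M$, (10)–(12) imply $vH_K\ge1-o(1)$ and $V_K/H_K\le1+o(1)$. Lemma 3 proves (a) and the first claim in (b).

For the last claim, define
$$T(u)=\int_0^1\frac{\tau-I_{(u\le\tau)}}{\sigma^*(\tau)}\,d\tau.$$
By the lower bound in lemma 2(a), the integral converges absolutely, both pointwise on $(0,1)$ and in $L^2(0,1)$. We have $T'=1/\sigma^*$ and $\mathrm{Cov}(T(U),Q^*(U))=1$. By (11), (12) and Fatou's lemma,
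$$\liminf H_K\ge\iint\frac{G(\tau,u)}{\sigma^*(\tau)\sigma^*(u)}\,d\tau\,du=\mathrm{Var}\,T(U)\ge1/v.$$
Equality in the last step forces $Q^*=vT$. In that case $e^*$ is supported on an interval, on which its density $g$ satisfies
$$v\,g(y)=\sigma^*\{P(e^*\le y)\}=-\int_{-\infty}^ytg(t)\,dt.$$
Thus $g'=-yg/v$, and $g$ tends to zero at both ends of the interval. This forces $e^*\sim N(0,v)$. In every other case $\liminf vH_K>1$, as required. □

*Proof of theorem 3.* By (5), $H^{-1}=P_w$ with $w_j=\eta/\sigma_j$, and $H^{-1}VH^{-1}=\Sigma$. Put
$$v_K=\delta^2\mathbf 1^T\Sigma\mathbf 1,\qquad\tilde v_K=\delta\sum_jq_j\sigma_j.$$

(a) For $\bar\beta$, the ratio in lemma 3(b) is $s_1^2/s_2^2=(\delta/\eta)\tilde v_K/v_K$. For uniform $Y$ we have $\bar q_j=q_j$, so lemma 1(a) gives $v_K=\tilde v_K$.

In general, (7) gives $v_K\le\kappa\tilde v_K$, while (9) and lemma 2(c) give $\tilde v_K\le\kappa v$. As $K\to\infty$, we have $\kappa\to1$. Fatou's lemma and Hoeffding's covariance identity give
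$$\liminf v_K\ge\iint G(\tau,u)q(\tau)q(u)\,d\tau\,du=v.$$
Thus $v_K$ and $\tilde v_K$ both tend to $v$. Lemma 3(b) proves (a) in both cases.

(b) For $\beta_1$,
$$\frac{s_1^2}{s_2^2}=\frac{\sigma_1}{\eta q_1\delta(1-\delta)},\qquad\sigma_1=\int_0^1G(\delta,u)q(u)\,du.$$
First let $q$ equal 1 plus a triangular bump of height $B$ and base $1/B$, centred at $\delta$. As $B\to\infty$, $\sigma_1$ stays bounded and the ratio tends to zero.

Next let $q$ equal 1 on $(0,\delta]$, equal $b$ on $[\delta+b,1)$, and be linear in between. The corresponding density is monotone on its support, hence unimodal. As $b\downarrow0$, $\sigma_1\to(1-\delta)\delta^2/2$ and the ratio tends to $\delta/(2\eta)$. This is below 1 when $\eta>\delta/2$. Each of these distributions satisfies the assumptions for suitable $M$ and $L$, so lemma 3(b) applies.

(c) Put $t_j=\delta/w_j$ and $\tilde\sigma_j=\delta\sum_kG_{jk}q_k$. Choose $\epsilon_K\to0$ such that $B=(1+\epsilon_K)P_w-\Sigma\succeq0$. The second hypothesis and $v_K\to v$ imply $\delta^2\mathbf 1^TB\mathbf 1\to0$.

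For any vector $b$ of signs, $\delta^2b^TBb\le(1+\epsilon_K)\delta\sum_jq_jt_j=O(1)$. The Cauchy–Schwarz inequality for $B$ then gives, uniformly in $b$,
$$\delta^2b^TB\mathbf 1=\delta\sum_jb_jq_j\{(1+\epsilon_K)t_j-\tilde\sigma_j\}\to0.$$
Maximizing over the signs shows that $\delta\sum_jq_j|t_j-\tilde\sigma_j|\to0$. By (7) and the proof of (a), the choice $t_j=\sigma_j$ also satisfies both hypotheses. The triangle inequality completes the proof. □

## Appendix B The Normal Approximation

We prove proposition 1 with standard tools: the decomposition of the check loss due to Knight (1998), the convexity argument of Pollard (1991), and exponential inequalities. We keep track of the growing dimension and the unknown scales. Inequalities between powers of $n$ are understood for small $c$ and large $n$.

**Step 0: population bounds.** We claim that under either assumption 3 or assumption 4,
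$$E(X\psi_j|W)=0,\qquad E\{\rho_{\tau_j}(e_j)|W\}=W^T\lambda_{0j}\ \text{ for some }\lambda_{0j},\tag{13}$$
$$|f(X^T\beta_{0j}+t|X)-f_j|\lesssim|t|\ \text{ for all }t,\qquad I\lesssim E(f_jXX^T).\tag{14}$$
Under assumption 4, the first order condition gives $E(D\psi_j)=0$, and independence then gives $E(Z\psi_j)=0$. The remaining claims are immediate.

Under assumption 3, $E(\psi_j|X)=0$. By lemma 2(a),
$$E\{\rho_{\tau_j}(e_j)|X\}=X^T\int_0^1(\tau_j-I_{(u\le\tau_j)})\beta_0(u)\,du.$$
The integral exists because $x^T\beta_0(\cdot)$ is integrable for $p$ linearly independent values of $x$. Its coordinates vanish for constant coefficients, which proves (13).

For (14), write $q=q^{c}+q^{l}$, with $q^c$ convex and $q^l$ Lipschitz. We may take $q^l(1/2)=0$, so that $|q^l|\le L$ and $q^c\ge-L$. Markov's inequality gives $|Q(u|X)|\le M/\min(u,1-u)$. For $\tau\in[\delta/4,1-\delta/4]$, the value $q^c(\tau)$ is at most the average of $q^c$ over $[\tau-\delta/8,\tau+\delta/8]$. This average is $\lesssim1$.

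By convexity, $q$ and its Lipschitz constant are then $\lesssim1$ on $[\delta/2,1-\delta/2]$. In particular $1\lesssim f_j$. Since $f=1/(q\circ F)\le M$, the first bound in (14) follows for $|t|\le\delta/(2M)$. For larger $|t|$ it follows from $f\le M$.

In both cases, (13) and convexity show that $\beta_{0j}$ minimizes the expected check loss. Hence $\delta E|e_j|\le E|Y|\le M$. Assumption 1 gives $|b|\le M^2E|X^Tb|$ for every $b$. Therefore
$$|\beta_{0j}|\lesssim1,\qquad E|e_j|^{1+\varepsilon}\lesssim1.\tag{15}$$
The set $\Lambda$ is closed and convex, contains $\lambda_0$, and has diameter $\lesssim1$. Let $H_\lambda$ be defined as in (5), with $W^T\lambda_j$ in place of $\sigma_j$. Uniformly on $\Lambda$, the eigenvalues of $H_\lambda$ and $H_\lambda^{-1}$ are $\lesssim1$, and $\|H_\lambda-H\|_{\rm op}\lesssim|\lambda-\lambda_0|$.

**Step 1: expansion for given scales.** Put $r=n^{\varepsilon/48}$ and
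$$B_\lambda(h)=\log\mathcal L(\beta_0,\lambda)-\log\mathcal L(\beta_0+h/\sqrt n,\lambda).$$
This function is convex in $h$ and vanishes at 0. Knight's identity reads
$$\rho_\tau(e-t)-\rho_\tau(e)=-t(\tau-I_{(e\le0)})+\omega(e,t),\qquad\omega(e,t)=\int_0^t(I_{(e\le s)}-I_{(e\le0)})\,ds,$$
where $0\le\omega(e,t)\le|t|$. Thus $B_\lambda(h)=-\Delta_\lambda^Th+\sum_i\xi_i(h,\lambda)$, with $\Delta_\lambda\in S$ and
$$\Delta_\lambda^Th=\frac\eta{\sqrt n}\sum_{i,j}\frac{\psi_{ij}X_i^Th_j}{W_i^T\lambda_j},\qquad\xi_i(h,\lambda)=\eta\sum_j\frac{\omega(e_{ij},X_i^Th_j/\sqrt n)}{W_i^T\lambda_j}.$$
For $|h|\le r$ and $\lambda\in\Lambda$, (14) gives
$$\Big|\sum_iE\xi_i-\tfrac12h^TH_\lambda h\Big|\lesssim\frac{r^3}{\sqrt n},\qquad0\le\xi_i\lesssim\frac r{\sqrt n},\qquad\sum_iE\xi_i^2\lesssim\frac{r^3}{\sqrt n}.$$

On this set, $\sum_i\xi_i$ and its mean are Lipschitz in $(h,\lambda)$ with constant $\lesssim r\sqrt n$. The set has an $n^{-2}$-net whose log cardinality is $\lesssim\log n$. Bernstein's inequality and a union bound give
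$$\sup\Big|\sum_i(\xi_i-E\xi_i)\Big|\lesssim r^{3/2}n^{-1/4}\log n$$
with probability tending to one. Consequently
$$\sup_{|h|\le r,\ \lambda\in\Lambda}\left|B_\lambda(h)+\Delta_\lambda^Th-\tfrac12h^TH_\lambda h\right|\le n^{-1/5}.\tag{16}$$

By (13), the coordinates of $\Delta_\lambda$ and of its $\lambda$-derivative are $n^{-1/2}$ times sums of independent centred terms of size $\lesssim1$. Their Lipschitz constants are $\lesssim\sqrt n$. Put $\Delta=\Delta_{\lambda_0}$. Hoeffding's inequality on the net gives, with probability tending to one and uniformly on $\Lambda$,
$$|\Delta_\lambda|\lesssim\sqrt{\log n},\qquad|\Delta_\lambda-\Delta|\lesssim\sqrt{\log n}\,|\lambda-\lambda_0|.\tag{17}$$
By (16) and (17), $|B_\lambda(h)|\le n^{1/4}$ for $|h|\le r$, and $B_\lambda(h)\ge r^{3/2}$ for $|h|=r$. Convexity then implies
$$B_\lambda(h)\ge\sqrt r\,|h|\qquad\text{for }|h|\ge r,\ \lambda\in\Lambda.\tag{18}$$
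Moreover, when $|h|\le r$ and $|\lambda-\lambda_0|\le n^{-\varepsilon/12}$,
$$\left|B_\lambda(h)+\Delta^Th-\tfrac12h^THh\right|\lesssim n^{-\varepsilon/24}.\tag{19}$$

**Step 2: integrating out the scales.** Let $\nu$ be the probability measure proportional to $\mathcal L(\beta_0,\lambda)\,d\Pi_\lambda(\lambda)$. Then
$$\frac{m(\beta_0+h/\sqrt n)}{m(\beta_0)}=\int e^{-B_\lambda(h)}\,d\nu(\lambda).\tag{20}$$
The density of $\nu$ with respect to $\Pi_\lambda$ is proportional to $e^{-n\eta\Gamma_n(\lambda)}$, where
$$\Gamma_n(\lambda)=\frac1n\sum_{i,j}\left\{\rho_{\tau_j}(e_{ij})\left(\frac1{W_i^T\lambda_j}-\frac1{W_i^T\lambda_{0j}}\right)+\log\frac{W_i^T\lambda_j}{W_i^T\lambda_{0j}}\right\}.$$
By (13), $E\Gamma_n(\lambda)=\sum_jE(u_j-1-\log u_j)$, where $u_j=W^T\lambda_{0j}/W^T\lambda_j\in[N^{-2},N^2]$. Since $E(WW^T)\succeq I/M$,
$$|\lambda-\lambda_0|^2\lesssim E\Gamma_n(\lambda)\lesssim|\lambda-\lambda_0|^2.$$

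Truncate each $\rho_{\tau_j}(e_{ij})$ at $n^{1/4}$. By Hoeffding's inequality and the net, the truncated version of $\Gamma_n$ differs from its mean by $\lesssim n^{-1/4}\sqrt{\log n}$, uniformly and with probability tending to one. By (15), the supremum over $\Lambda$ of the absolute centred remainder has expectation $\lesssim n^{-\varepsilon/4}$. Hence $\sup_\Lambda|\Gamma_n-E\Gamma_n|\le n^{-\varepsilon/5}$ with probability tending to one.

Bound the normalizing constant of $\nu$ from below using the ball of radius $1/n$ about $\lambda_0$. For some $N_1\lesssim1$, assumption 2 gives
$$\nu(|\lambda-\lambda_0|>n^{-\varepsilon/12})\le(2n)^N\exp\left\{-n\eta\left(\frac{n^{-\varepsilon/6}}{N_1}-2n^{-\varepsilon/5}-\frac{N_1}{n^2}\right)\right\}\le e^{-\sqrt n}.$$
For $|h|\le r$, the relative contribution of this region to (20) is at most $2\exp(2n^{1/4}-\sqrt n)$. Write $\ell(h)$ for the logarithm of (20). From (18) and (19) we obtain
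$$\left|\ell(h)-\Delta^Th+\tfrac12h^THh\right|\le n^{-\varepsilon/30}\quad(|h|\le r),\qquad\ell(h)\le-\sqrt r\,|h|\quad(|h|\ge r).\tag{21}$$

**Step 3: the posterior.** Let $\phi_n$ be the $N(H^{-1}\Delta,H^{-1})$ density on $S$. Then $\exp(\Delta^Th-\frac12h^THh)=c_n\phi_n(h)$, where $c_n\ge e^{-N_2}$ for some $N_2\lesssim1$. The posterior density $\pi_n$ of $h=\sqrt n(\beta-\beta_0)$ is proportional to
$$e^{\ell(h)}\pi(\beta_0+h/\sqrt n)/\pi(\beta_0).$$
On $|h|\le r$, this equals $c_n\phi_n(h)\{1+O(n^{-\varepsilon/30})\}$, by (21) and assumption 2.

On $|h|>r$, both this function and $c_n\phi_n$ are at most $e^{N-\sqrt r|h|}$. The integral of that bound against $1+|h|$ over $|h|>r$ is at most $\exp(N_3-r^{3/2}/2)$, with $N_3\lesssim1$. This is less than $c_n/n$. The posterior is therefore proper with a finite mean. By (17), $\int|h|\phi_n\lesssim\sqrt{\log n}$, and so
$$\int(1+|h|)\,|\pi_n(h)-\phi_n(h)|\,dh\lesssim n^{-\varepsilon/30}\sqrt{\log n}.\tag{22}$$
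The same bound holds for $|\sqrt n(\hat\beta-\beta_0)-H^{-1}\Delta|$. Shifting $\phi_n$ by a vector $x$ changes it by $\lesssim|x|$ in total variation. This proves (iii).

**Step 4: the score.** We use Yurinskii's coupling (Pollard 2002, chapter 10). Let $\Delta$ be a sum of independent centred $d$-dimensional vectors whose third absolute moments sum to $b$. For each $t>0$, there is a centred normal vector $\zeta$ with the same covariance such that
$$P(|\Delta-\zeta|>3t)\le C_0B(1+|\log B|/d),\qquad B=bd/t^3,$$
where $C_0$ is a universal constant.

Here the covariance is $V$, $d\le pK$ and $b\lesssim n^{-1/2}$. Taking $t=n^{-1/7}$ gives $|\Delta-\zeta|\le3n^{-1/7}$ with probability tending to one. Substituting this in (21) proves (i). Combining it with the bound on the posterior mean from (22) proves (ii). □
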